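# On the choice of the whole kernel for a discrete nonparametric estimator

Claude

*Autonomous unpublished manuscript*

*Sur le choix du noyau tout entier pour un estimateur non paramétrique discret*

**Abstract.** Smoothing the empirical frequencies of a fixed probability mass function (p.m.f.) $f$ on $\mathbb Z$ lowers their mean integrated squared error by at most $O(n^{-2})$, a gain that data-driven tuning may destroy. We show that an entropy-penalized cross-validation recovers nearly the whole gain of the best nonnegative convolution kernel, whatever its shape, arms and bandwidth. Suppose that $\max f\le\rho$ and $(\log n)/n\le\rho\le\rho_0$, where $\rho_0$ is an absolute constant. Then the estimator strictly improves on the frequencies, and the fraction of the gain that it loses is $O(\sqrt\rho\log(1/\rho))$. For $n\ge\rho^{-7}$ this fraction is $O(\sqrt{\rho\log(1/\rho)})$, and no estimator achieves a smaller order uniformly over these p.m.f.s. The procedure does not use $\rho$, and no smoothness or tail condition is needed.

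**Résumé.** Une validation croisée pénalisée par l'entropie récupère presque tout le gain du meilleur noyau de convolution positif sur les fréquences empiriques. Si $\max f\le\rho$ et $(\log n)/n\le\rho\le\rho_0$, la fraction perdue est $O(\sqrt\rho\log(1/\rho))$. Pour $n\ge\rho^{-7}$, elle est $O(\sqrt{\rho\log(1/\rho)})$, et cet ordre est minimax.

## 1. Introduction

Consider $n\ge2$ independent observations $X_1,\dots,X_n$ with p.m.f. $f$ on $\mathbb Z$, and let $f_n$ be their empirical frequencies. Every p.m.f. $K$ on $\mathbb Z$ defines a discrete kernel estimator
$$K*f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i).$$
Write $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z)$ and $\mathrm{MISE}(\tilde f)=\mathbb E\|\tilde f-f\|^2$. The *gain* of an estimator $\tilde f$ and the *oracle gain* are
$$G(\tilde f)=\mathrm{MISE}(f_n)-\mathrm{MISE}(\tilde f),\qquad G^*=\sup_KG(K*f_n),$$
where the supremum is over all p.m.f.s $K$.

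Discrete kernel smoothing goes back to Aitchison and Aitken [1]; for count data, see Kokonendji and Senga Kiessé [10]. For a prescribed kernel, Senga Kiessé [17] obtained an approximately optimal bandwidth of order $1/n$ and expansions of the mean and variance of the cross-validation criterion. His simulations show the tuned estimator beating $f_n$, by an amount that depends on the arm of the kernel. Two questions follow. Does the gain provably survive tuning from the data? Can the data choose the kernel itself?

The earlier results known to us do not answer these questions. Fienberg and Holland [6] and Hall and Titterington [7] work in sparse asymptotics, and Ouyang et al. [15] study the convergence of cross-validated parameters for a given kernel. For densities, the optimality theorem of Stone [19] was followed by oracle inequalities over large families of kernels; see Dalelane [4], Rigollet and Tsybakov [16] and Lerasle et al. [14]. For fixed $f$, their remainders are at least of order $1/n$, whereas here $G^*=O(n^{-2})$. Moreover, $f_n$ is admissible on every finite simplex (Brown [2]), so a domination result must exclude some p.m.f.s.

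We prove that it suffices to exclude large atoms. We construct one estimator $\hat f$ such that, when $\max f\le\rho$ and $(\log n)/n\le\rho\le\rho_0$,
$$G(\hat f)\ge\{1-C\sqrt\rho\log(1/\rho)\}\,G^*>0 .$$
We also determine the exact order of the price of not knowing the best kernel:
$$\inf_{\tilde f}\ \sup_{\max f\le\rho}\Big\{1-\frac{G(\tilde f)}{G^*}\Big\}\asymp\sqrt{\rho\log(1/\rho)}\qquad(\rho\le\rho_0,\ n\ge\rho^{-7}).\tag{1}$$
The infimum is over all estimators, the constants are absolute, and $\hat f$ attains this order.

Several ideas come from other settings. In Gaussian noise, Stein [18] obtained domination with data-driven moving averages, and Juditsky and Nemirovski [9] fitted whole filters by convex programming. Entropy penalties on convex hulls were studied by Koltchinskii [12], and the rate in (1) has the form familiar from convex aggregation [8]. The difficulty here is to bound the cost of selection by a small fraction of the gain, uniformly in $n$. The main tool is the trace inequality of the next section.

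## 2. Discrete convolution kernels

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\delta_x$ is the unit mass at $x$. For a *lag* $j\in\{0,1,2,\dots\}$ put $T_jy(x)=\{y(x-j)+y(x+j)\}/2$. We add a lag $\infty$, with $T_\infty=0$. A *weight vector* is a probability $a$ on the lags, and $e_0$ is the one concentrated at lag $0$. Set
$$K_a=\sum_ja_jT_j,\qquad L_a=I-K_a,\qquad h(a)=1-a_0 .$$
These operators are self-adjoint and commute, and
$$0\le L_a\le2h(a)I,\qquad\langle\delta_x,L_a\delta_x\rangle=h(a).$$
The operators $K_a$ with $a_\infty=0$ are exactly the convolutions by symmetric p.m.f.s. The off-centre mass $h(a)$ plays the role of the bandwidth.

**Proposition 2.1.** *Let $a$ be a weight vector, $L=L_a$ and $h=h(a)$.*

*(i) If $\|y\|_1\le1$, then $\|Ly\|^2\ge c\,h^2\|y\|_\infty^5$.*

*(ii) Let $a$ and $v\ge0$ have finite support, and put $M=\|v\|_\infty$. Let $P$ be a self-adjoint operator such that $0\le\langle y,Py\rangle\le\sum_ja_j\langle y,(I-T_j)v\rangle^2$ for all $y$. Then*
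$$\sum_xv(x)\langle\delta_x,PL\delta_x\rangle\le5M\|Lv\|^2 .$$

**Proof.** (i) This is an inequality of Nash type. Assume $h>0$, and let $\mu$ be the uniform probability on the circle. The Fourier symbol of $L/h$ is $\psi=\sum_{j\ne0}(a_j/h)\psi_j$, where $\psi_j(\theta)=1-\cos j\theta$ and $\psi_\infty=1$.

We have $\mu(\psi_j\le2s)\le C\sqrt s$ for every $j\neq0$ and $s>0$. If $\psi(\theta)\le s$, the lags with $\psi_j(\theta)\le2s$ carry at least half of the weights $a_j/h$. Integration gives $\mu(\psi\le s)\le C\sqrt s$, and a dyadic decomposition gives $\int_{\psi>s}\psi^{-2}d\mu\le Cs^{-3/2}$. By Fourier inversion and the Cauchy–Schwarz inequality,
$$\|y\|_\infty\le C\sqrt s+Cs^{-3/4}\|Ly\|/h .$$
Take $s=c\|y\|_\infty^2$ with $c$ small.

(ii) Put $z=Lv$. Define a probability $\kappa$ on $\mathbb Z\cup\{\infty\}$ by $\kappa_0=a_0$, $\kappa_\infty=a_\infty$ and $\kappa_{\pm j}=a_j/2$ otherwise. Let $\nabla_ly(x)=y(x+l)-y(x)$ and $\nabla_\infty y=-y$, and set
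$$\Gamma=\sum_l\kappa_l(\nabla_lv)^2=2vz-L(v^2).$$
We first prove an inequality of Gagliardo–Nirenberg type whose constant does not depend on the kernel:
$$\|\Gamma\|\le6M\|z\|.\tag{2}$$
Summation by parts gives
$$\|\Gamma\|^2=2\langle\Gamma,vz\rangle-\frac12\sum_{l\in\mathbb Z}\kappa_l\langle\nabla_l\Gamma,\nabla_l(v^2)\rangle-\kappa_\infty\langle\Gamma,v^2\rangle .$$
The first term is at most $2M\|\Gamma\|\|z\|$, and the last is nonpositive. Since $|\nabla_l(v^2)|\le2M|\nabla_lv|$, the middle term is at most
$$M\Big(\sum_{l\in\mathbb Z}\kappa_l\|\nabla_l\sqrt\Gamma\|^2\Big)^{1/2}\Big(\sum_{l,x\in\mathbb Z}2\kappa_l\{\Gamma(x)+\Gamma(x+l)\}\{\nabla_lv(x)\}^2\Big)^{1/2}.$$
By the symmetry of $\kappa$, the second sum is at most $4\|\Gamma\|^2$. By the triangle inequality in $L^2(\kappa)$, the first is at most $\sum_{l,k}\kappa_l\kappa_k\|\nabla_l\nabla_kv\|^2$. This is at most $4\|z\|^2$, because $\sum_l\kappa_l\nabla_l^*\nabla_l\le2L$ and all these operators commute. Hence (2) holds.

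Next, for finite $j$ and any $y$,
$$2\langle vy,(I-T_j)y\rangle=\sum_x\frac{v(x)+v(x+j)}2\{\nabla_jy(x)\}^2+\langle(I-T_j)v,y^2\rangle .$$
The left side is therefore at most $2M\langle y,(I-T_j)y\rangle+\langle(I-T_j)v,y^2\rangle$, and this bound is also true for $j=\infty$. With $V=\operatorname{diag}(v)$, we obtain
$$LV+VL\le2ML+\operatorname{diag}|z| .$$
The right side is a positive operator, and $P$ has finite rank. With $g_j=(I-T_j)v$, the hypothesis on $P$ gives
$$2\sum_xv(x)\langle\delta_x,PL\delta_x\rangle=\operatorname{tr}\{P(LV+VL)\}\le2M\sum_ja_j\langle g_j,Lg_j\rangle+\Big\langle|z|,\sum_ja_jg_j^2\Big\rangle .$$
As $(I-T_j)^2\le2(I-T_j)$, the first term is at most $4M\|z\|^2$. As $\sum_ja_jg_j^2\le\Gamma$, the second is at most $6M\|z\|^2$ by (2). $\square$

**Example.** The generalized triangular kernels of Kokonendji and Zocchi [11], used in [17], are convolution kernels. Thus $G^*$ is at least their gain for the best arms $(a_1,a_2)$ and the best bandwidths $(h_1,h_2)$. Associated kernels whose shape varies with the target, such as the binomial kernel, are not covered.

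## 3. Nonparametric kernel estimator

We first compare the oracle gain with its empirical counterpart. We then define the estimator and bound its gain, and finally prove the lower bound in (1).

### 3.1. Minimization of MISE

For a p.m.f. $K$,
$$G(K*f_n)=\frac{1-\|K\|^2-\|f\|^2+\|K*f\|^2}{n}-\|K*f-f\|^2 .\tag{3}$$
In terms of characteristic functions, the MISE equals
$$\int\Big\{|1-\varphi_K|^2|\varphi_f|^2+\frac1n|\varphi_K|^2(1-|\varphi_f|^2)\Big\}\,d\mu .$$
It does not increase when $\varphi_K$ is replaced by its real part, so $G^*$ is a supremum over symmetric kernels. For these, (3) and Proposition 2.1(i) bound the gain by $2h/n-ch^2\|f\|_\infty^5$. In particular, $G^*\le Cn^{-2}\|f\|_\infty^{-5}$.

A *count vector* is a nonzero vector of nonnegative integers with sum at most $n$. For such a vector $v$, define
$$Q(a;v)=2nh(a)-\|L_av\|^2,\qquad Q^*(v)=\sup_aQ(a;v).$$
For $v=nf_n$, the quantity $Q(a;v)/n^2$ is the decrease of the least-squares cross-validation function when the Dirac kernel is replaced by $K_a$. Here we use the common version of that function with $n^2$ in place of $n(n-1)$. Expanding the square gives $n^2G(K_af_n)=\mathbb EQ(a;nf_n)-2n\langle f,L_af\rangle$, so that
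$$n^2G^*\le\mathbb EQ^*(nf_n).\tag{4}$$

**Lemma 3.1.** *Let $v$ be a count vector and $r=\|v\|_\infty/n$.*

*(i) We have $1/r\le Q^*(v)\le C\min(n,r^{-5})$.*

*(ii) If $Q(a;v)\ge-24$, then $nh(a)+\|L_av\|^2\le CQ^*(v)$.*

*(iii) If $v-\delta_x$ is a count vector, then $Q^*(v-\delta_x)\le6Q^*(v)$.*

**Proof.** For the lower bound in (i), put weight $1/\|v\|_\infty$ on lag $\infty$ and the rest on lag $0$, and use $\|v\|^2\le n\|v\|_\infty$. For the upper bound, Proposition 2.1(i) gives $Q(a;v)\le2nh-c(nh)^2r^5$, where $h=h(a)\le1$.

In (ii) we have $\|L_av\|^2\le2nh+24$. Hence $Q^*(v)\ge Q((3e_0+a)/4;v)\ge3nh/8-3/2$, and the claim follows since $Q^*(v)\ge1$.

For (iii), use $Q((e_0+a)/2;v)\ge Q(a;v-\delta_x)/2-2$. $\square$

### 3.2. Minimization of a penalized cross-validation function

To a count vector $v$ we attach the reference weights
$$\pi_0=1,\qquad\pi_j=\langle v,T_jv\rangle/n^3\quad(1\le j<\infty),\qquad\pi_\infty=1/n .$$
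Thus $n^3\pi_j$ counts the pairs of observations at distance $j$. Only finitely many $\pi_j$ are nonzero, and $\sum_{j\ne0}\pi_j\le2/n$. Let
$$H(a|\pi)=\sum_j\{a_j\log(a_j/\pi_j)-a_j+\pi_j\}\ge0 .$$
For $\tau>0$, let $a(v,\tau)$ minimize the strictly convex function
$$-\tfrac12Q(a;v)+\tau H(a|\pi)\tag{5}$$
over weight vectors carried by the support of $\pi$. For $0<r\le1$ put
$$\varepsilon(r)=\sqrt{\frac r{\log(e/r)}}+\min(\sqrt r,n^{-1/12}),\qquad\omega(r)=\varepsilon(r)\log(e/r).$$
Note that $r\le\varepsilon(r)\le2\sqrt r$. Let $\tau(v)=n\,\varepsilon(\|v\|_\infty/n)$. The estimator is
$$\hat f=\int_0^1K_{a(v,\,e^s\tau(v))}\,f_n\,ds,\qquad v=nf_n .\tag{6}$$

**Theorem 3.2.** *There are absolute constants $C$ and $\rho_0>0$ such that the estimator (6) has the following properties.*

*(a) If $(\log n)/n\le\rho\le\rho_0$ and $\|f\|_\infty\le\rho$, then*
$$G(\hat f)\ge\{1-C\sqrt\rho\log(1/\rho)\}\,G^*\qquad\text{and}\qquad\mathrm{MISE}(\hat f)<\mathrm{MISE}(f_n).$$

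*(b) If moreover $n\ge\rho^{-7}$, then $G(\hat f)\ge\{1-C\sqrt{\rho\log(1/\rho)}\}\,G^*$.*

*(c) For every $n\ge2$ and every p.m.f. $f$ on $\mathbb Z$,*
$$\mathrm{MISE}(\hat f)\le\inf_K\mathrm{MISE}(K*f_n)+Cn^{-11/10}\log n .$$

**Proof.** Write $z(v,\tau)=L_{a(v,\tau)}v$. Comparison with $e_0$ in (5) gives $Q(a(v,\tau);v)\ge-4\tau/n$. By Lemma 3.1(ii), for every count vector $v$,
$$nh(a(v,\tau))+\|z(v,\tau)\|^2\le CQ^*(v)\qquad(\tau\le6n).\tag{7}$$

Steps 1–3 are deterministic. In them we fix a count vector $v$ of sum $n$ and a value $\tau\in[\tau(v),e\tau(v)]$, and we abbreviate
$$M=\|v\|_\infty,\quad r=M/n,\quad a=a(v,\tau),\quad L=L_a,\quad h=h(a),\quad z=Lv,\quad Q^*=Q^*(v).$$
With $\lambda=\sqrt r/\varepsilon(r)\le\sqrt{\log(e/r)}$, we have
$$\tau\ge1,\qquad\|v\|\le n\sqrt r\le\lambda\tau,\qquad\max(1,\lambda)\sqrt r\le\omega(r),\qquad h\lambda\le C.\tag{8}$$
Only the last bound needs an argument. If $r\le n^{-1/6}$, then $\lambda\le1$. Otherwise (7) and Lemma 3.1(i) give $h\le Cr^{-5}/n\le Cr$.

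*Step 1: the cost of the penalty.* Choose $b$ with $Q(b;v)\ge(1-r)Q^*$, and put $m=nh(b)$. By Lemma 3.1, $m\le CQ^*\le Cr^{-5}$. Call a finite lag $j\ge1$ rare if $\langle v,T_jv\rangle<r^6n^2$. Obtain $b'$ from $b$ by moving the weight of all rare lags to lag $\infty$.

Then $L_{b'}v=L_bv+y$, where $y=\sum_{j\text{ rare}}b_jT_jv\ge0$. Since $L_{b'}v\le h(b)v$ pointwise,
$$\|L_{b'}v\|^2-\|L_bv\|^2\le2\langle L_{b'}v,y\rangle\le2r^6m^2\le CrQ^* .$$
Every nonzero lag used by $b'$ has $\pi_j\ge r^6/n$, so
$$nH(b'|\pi)\le m\log(m/r^6)+2\le CQ^*\log(e/r).$$
Comparison with $b'$ in (5) now yields
$$2nh-\|z\|^2\ge\{1-C\omega(r)\}Q^* .\tag{9}$$

*Step 2: deleting one observation.* The minimizer $a$ is positive on the support of $\pi$, where it satisfies
$$\tau\log(a_j/\pi_j)=\langle z,T_jv\rangle-n\mathbf 1_{\{j=0\}}+\text{const}.\tag{10}$$
Here and below, "const" does not depend on $j$. Fix $x$ with $v(x)\ge1$, and put $u=v-\delta_x$. We approximate $z(u,\tau)$ by linearizing (10).

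Let $\mathcal H$ be the space of mean-zero elements of $L^2(a)$, with norm $|\cdot|_a$. Define $B:\mathcal H\to\ell^2(\mathbb Z)$ by $Bt=\sum_ja_jt_jT_jv$. Its adjoint sends $y$ to the centred version of $(\langle y,T_jv\rangle)_j$. Put
$$\alpha_j=\langle L\delta_0,T_j\delta_0\rangle,\qquad\ell_j=2T_jz(x)-\alpha_j,\qquad\sigma_x^2=\operatorname{Var}_a(\ell).$$
Denote centring by a superscript $\circ$, and set
$$t=-(\tau I+B^*B)^{-1}\ell^\circ,\qquad w_x=Bt .$$
Then
$$\tau t_j+\langle w_x,T_jv\rangle+\ell_j=\text{const}.\tag{11}$$
Taking the inner product with $t$ gives $\tau|t|_a^2+\|w_x\|^2\le\sigma_x|t|_a$. Hence
$$|t|_a\le\sigma_x/\tau,\qquad\|w_x\|\le\sigma_x/\sqrt\tau .\tag{12}$$
Since $\ell^\circ=2B^*L\delta_x-\alpha^\circ$, we also have
$$w_x=-2PL\delta_x+w',\qquad P=B(\tau I+B^*B)^{-1}B^*,\qquad w'=B(\tau I+B^*B)^{-1}\alpha^\circ .\tag{13}$$
Neither $P$ nor $w'$ depends on $x$. We have $0\le P\le I$ and $\|w'\|\le|\alpha^\circ|_a/(2\sqrt\tau)\le h$, so $\|w_x\|\le5h$. Also $|\ell_j|\le6h\|v\|$. By (11) and (8),
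$$\max_j|t_j|\le Ch\|v\|/\tau\le C.\tag{14}$$

Let $\pi'\le\pi$ be the reference weights of $u$. Put $q_j=\pi_j'/\pi_j$ and $d_x=\sum_ja_j(1-q_j)$. As a trial solution of the problem for $u$, take the weight vector $\bar a$ proportional to $(a_jq_je^{t_j})_j$. The numbers $a_j(1+t_j)$ sum to one, so normalization at most doubles the $\ell^1$ distance to them. By (14),
$$\sum_j|\bar a_j-a_j(1+t_j)|\le2\sum_ja_j|q_je^{t_j}-1-t_j|\le C(d_x+|t|_a^2).$$
Consequently $L_{\bar a}u=Lu-w_x+\xi$, where
$$\xi=-\sum_j\{\bar a_j-a_j(1+t_j)\}T_ju+\sum_ja_jt_jT_j\delta_x,\qquad\|\xi\|\le C\|v\|(d_x+|t|_a^2)+|t|_a .$$

A direct expansion gives
$$\langle Lu-w_x,T_ju\rangle=\langle z,T_jv\rangle-\ell_j-\langle w_x,T_jv\rangle+T_jw_x(x).$$
Together with (10) and (11), this shows that the gradient at $\bar a$ of the criterion (5) for $u$ is, on the support of $\pi'$ and up to an additive constant,
$$-\langle L_{\bar a}u,T_ju\rangle+n\mathbf 1_{\{j=0\}}+\tau\log(\bar a_j/\pi'_j)=-T_jw_x(x)-\langle\xi,T_ju\rangle+\text{const}.$$
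The gradient at the true minimizer $a'=a(u,\tau)$ is constant. Subtract the two gradients and pair the result with $\bar a-a'$. With $y=z(u,\tau)-L_{\bar a}u$, this gives
$$\|y\|^2+\tau\sum_j(\bar a_j-a_j')\log\frac{\bar a_j}{a_j'}\le\|w_x\|\,\|\bar a-a'\|_1+\|\xi\|\,\|y\| .$$
By Pinsker's inequality, the sum is at least $\|\bar a-a'\|_1^2$. Therefore $\|y\|\le\|\xi\|+\|w_x\|/\sqrt\tau$. Using (12), we conclude that
$$z-z(v-\delta_x,\tau)=L\delta_x+w_x+\zeta_x,\qquad\|\zeta_x\|\le C\Big(\|v\|d_x+\frac{\|v\|\sigma_x^2}{\tau^2}+\frac{\sigma_x}\tau\Big).\tag{15}$$

*Step 3: summing over the observations.* For $1\le j<\infty$ in the support of $\pi$, we have $1-q_j=2T_jv(x)/\langle v,T_jv\rangle$, while $q_0=q_\infty=1$. Thus $\sum_xv(x)d_x\le2h$. Moreover,
$$\sigma_x^2\le\sum_ja_j(\ell_j-\ell_0)^2\le8\sum_ja_j\{(I-T_j)z(x)\}^2+Ch^3 .$$
By (7), $\sum_xv(x)\sigma_x^2\le32Mh\|z\|^2+Cnh^3\le CMhQ^*$. Now (8), (15) and the Cauchy–Schwarz inequality give
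$$\sum_xv(x)\|\zeta_x\|\le C\big(nh\sqrt r+h\lambda^2\sqrt r\,Q^*+\lambda\sqrt{hQ^*}\big)\le C\omega(r)Q^* .$$
For the last term we used $h\le CQ^*/n\le CrQ^*$.

We have $\tau P\le BB^*$ and $|B^*y|_a^2\le\sum_ja_j\langle y,(I-T_j)v\rangle^2$, so Proposition 2.1(ii) applies to $\tau P$. By (13), (7) and (8),
$$\sum_xv(x)w_x(x)\ge-\frac{10M\|z\|^2}{\tau}-h\|v\|\ge-C\omega(r)Q^* .$$
Finally, $\langle\delta_x,L\delta_x\rangle=h$ and $|\langle f,L\delta_x+w_x\rangle|\le7h\|f\|$. Altogether,
$$\sum_xv(x)\big\langle\delta_x-f,\ z-z(v-\delta_x,\tau)\big\rangle\ge nh-C\{\omega(r)+\|f\|\}Q^* .\tag{16}$$

*Step 4: the risk.* Put $Z(v)=\int_0^1z(v,e^s\tau(v))\,ds$ for any count vector, and now let $v=nf_n$. Then $n\hat f=v-Z(v)$. Since $v-\delta_{X_i}$ is independent of $X_i$,
$$n^2G(\hat f)=2\,\mathbb E\sum_xv(x)\langle\delta_x-f,Z(v)-Z(v-\delta_x)\rangle-\mathbb E\|Z(v)\|^2 .\tag{17}$$

To apply (16), we must replace $\tau(v-\delta_x)$ by $\tau(v)$ inside $Z(v-\delta_x)$. These differ only if $x$ is the unique maximizer of $v$, which forces $M\ge2$. As $\varepsilon(r)$ is nondecreasing and $\varepsilon(r)/r$ is nonincreasing, their logarithms then differ by at most $\log\{M/(M-1)\}\le2/M$.

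The replacement therefore shifts the interval of integration by at most $2/M$. By (7) and Lemma 3.1(iii), it changes $Z(v-\delta_x)$ by at most $C\sqrt{Q^*}/M$ in norm. The sum in (17) changes by at most $C\sqrt{Q^*}\le C\sqrt r\,Q^*$.

Integrate (9) and (16) over $s$, and bound $\|Z(v)\|^2$ by Jensen's inequality. We obtain, for every $f$ and $n\ge2$,
$$n^2G(\hat f)\ge\mathbb EQ^*-C\,\mathbb E\big[\{\omega(r)+\|f\|\}Q^*\big].\tag{18}$$

*Step 5: conclusion.* For (c), use $\omega(r)\le2\sqrt r\log(en)$, $\|f\|\le\sqrt r+\|f_n-f\|$ and $\mathbb E\|f_n-f\|\le n^{-1/2}$. By Lemma 3.1(i), $Q^*\le Cn$ and $\sqrt r\,Q^*\le Cn^{9/10}$. Hence (c) follows from (4) and (18).

Under the assumptions of (a), let $k=\lceil10n\rho\rceil\ge10\log n$. Then
$$\Pr(r\ge10\rho)\le\sum_x\frac{\{nf(x)\}^k}{k!}\le\rho^{-1}(e/10)^k\le n^{-9}.$$
Put $\bar\omega=\sqrt\rho\log(1/\rho)$ in case (a) and $\bar\omega=\sqrt{\rho\log(1/\rho)}$ in case (b). When $r<10\rho$, we have $\omega(r)+\|f\|\le C\bar\omega$. In case (b) this uses $r\ge1/n$ and $n^{-1/12}\log(en)\le Cn^{-1/14}\le C\sqrt\rho$.

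Since $1\le Q^*\le2n$, the event $r\ge10\rho$ contributes at most $Cn^{-8}\le C\bar\omega\,\mathbb EQ^*$ to the last term of (18). Thus
$$n^2G(\hat f)\ge(1-C\bar\omega)\,\mathbb EQ^* .$$
Choose $\rho_0$ so that $C\bar\omega\le1/2$. Then $G(\hat f)>0$, and (4) gives (a) and (b). $\square$

**Remark.** The kernel in (6) has total mass below one because of lag $\infty$. Spreading the missing mass uniformly over $\{-n^8,\dots,n^8\}$ changes the MISE by $O(n^{-4})$, which is absorbed in (18). Theorem 3.2 therefore also holds with a symmetric probability kernel, and the estimate is then a p.m.f.

### 3.3. A lower bound for all estimators

Together with Theorem 3.2(b), the next result proves (1).

**Theorem 3.3.** *There are absolute constants $c,\rho_0>0$ with the following property. For $\rho\le\rho_0$, $n\ge\rho^{-2}$ and any estimator $\tilde f$, there is a finitely supported p.m.f. $f$ with $\|f\|_\infty\le\rho$ and*
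$$G(\tilde f)\le\{1-c\sqrt{\rho\log(1/\rho)}\}\,G^* .$$

**Proof.** Let $N=\lceil8/\rho\rceil$, which we may assume large, and put
$$A=N^{3/2}\le n,\qquad h=\frac A{n+A},\qquad\Delta=\sqrt{\frac{\log N}N}.$$
Then $h^2(1/n+1/A)=h/n$ and $h/(2n)\le h^2/A\le h/n$. Let
$$p(x)=\frac2N\sin^2\frac{\pi x}N\quad(0<x<N),\qquad p(x)=0\quad\text{otherwise}.\tag{19}$$
This p.m.f. satisfies $\|p-T_jp\|^2\le Cj^4N^{-5}$ for $j\le N$.

We draw $f$ from the Dirichlet law with parameter $Ap$. That is, $f=\gamma/\|\gamma\|_1$, where the $\gamma_x$ are independent gamma variables with shapes $Ap(x)$. Recall that $f$ is independent of $\|\gamma\|_1$. The variables $\eta_x=N^{-1/4}\{\gamma_x-Ap(x)\}$ are centred with variance $Np(x)$, and their moments of each fixed order are uniformly bounded. Markov's inequality, applied to $\eta_x^{16}$ and $(\|\gamma\|_1-A)^4$, gives
$$\Pr(\|f\|_\infty>4/N)\le CN^{-3}.\tag{20}$$
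Let $\chi(f)=\min\{1,(2-N\|f\|_\infty/4)_+\}$. It equals one when $\|f\|_\infty\le4/N$ and vanishes when $\|f\|_\infty>\rho$.

*Step 1: no estimator gains much more than $h/n$ on average.* The posterior mean is $\bar f=(1-h)f_n+hp$, and
$$G(\bar f)=(2h-h^2)(1-\|f\|^2)/n-h^2\|f-p\|^2 .$$
Since $\mathbb E\|f-p\|^2=(1-\|p\|^2)/(A+1)$, (20) yields $\mathbb E[\chi^2G(\bar f)]\le(h/n)(1+C/N)$.

Put $\Sigma=\operatorname{diag}(f)-ff^\top$. A gamma variable $Y$ of shape $\beta$ satisfies $\mathbb E[(Y-\beta)F(Y)]=\mathbb E[YF'(Y)]$. Applied to the gamma representation of the Dirichlet posterior, this gives
$$(n+A)\,\mathbb E[\chi^2\,(f-\bar f)\mid f_n]=2\,\mathbb E[\chi\,\Sigma\nabla\chi\mid f_n].$$
Here $\nabla$ is the gradient in $f$, and $\|\Sigma\nabla\chi\|\le2$ almost everywhere. By sufficiency and convexity, we may take $\tilde f$ to be a function of $f_n$, supported in $\{1,\dots,N-1\}$. Then
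$$\mathbb E\big[\chi^2\{\|\tilde f-f\|^2-\|\bar f-f\|^2\}\big]\ge\mathbb E\Big[\chi^2\|\tilde f-\bar f\|^2-\frac{8\chi\|\tilde f-\bar f\|}{n+A}\Big]\ge-\frac{16}{(n+A)^2}.$$
Consequently,
$$\mathbb E[\chi^2G(\tilde f)]\le(h/n)(1+C/N).\tag{21}$$

*Step 2: some lags have a large autocorrelation.* Let $J=\lfloor N^{0.55}\rfloor$ and $k=\lfloor N^{0.04}\rfloor$. Split the first $Jk$ odd lags, all at most $N^{0.6}$, into $J$ blocks of size $k$. We claim that every block $\mathcal B$ satisfies
$$\mathbb E\max_{j\in\mathcal B}\langle\eta,T_j\eta\rangle\ge c\sqrt{N\log N}.\tag{22}$$
For odd $j$ we have $\langle\eta,T_j\eta\rangle=\sum_{x\text{ odd}}\eta_xb_j(x)$, where $b_j(x)=\eta_{x-j}+\eta_{x+j}$ involves only even coordinates.

We replace the odd coordinates, one at a time, by independent centred Gaussian variables with the same variances. This is Lindeberg's method in the form used by Chatterjee [3]. For $\beta=N^{-0.45}$, the function $\beta^{-1}\log\sum_{j\in\mathcal B}e^{\beta y_j}$ is within $\beta^{-1}\log k$ of $\max_jy_j$. Its third derivative in a direction $b$ is at most $8\beta^2\|b\|_\infty^3$ in absolute value. By Taylor's formula, the left side of (22) changes by at most
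$$2\beta^{-1}\log k+C\beta^2Nk=o(\sqrt N).$$

Given the even coordinates, we now have a centred Gaussian vector with squared distances
$$D_{jl}=\sum_{x\text{ odd}}Np(x)\{b_j(x)-b_l(x)\}^2 .$$
For $j\ne l$ we have $\mathbb ED_{jl}\ge cN$. Also $\operatorname{Var}D_{jl}\le CN$, because each summand is independent of all but a bounded number of the others. By Chebyshev's inequality, all the $D_{jl}$ exceed $cN$ with probability at least $1-Ck^2/N$.

Sudakov's inequality [13, Theorem 3.18] states that $k$ centred jointly Gaussian variables at mutual $L^2$ distance at least $d$ have expected maximum at least $cd\sqrt{\log k}$. The conditional expected maximum is always nonn-egative, so (22) follows.

*Step 3: the oracle gains more.* Let $\mathcal W$ be the set of averages $W=J^{-1}\sum_iT_{j_i}$ with one lag $j_i$ in each block. The kernel of each $W$ has squared norm $1/(2J)$. Put $D(y)=\min_{W\in\mathcal W}\|y-Wy\|^2$.

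The trigonometric polynomial $S(\theta)=\sum_x\eta_xe^{ix\theta}$ satisfies $\mathbb E|S(\theta)|^{100}\le CN^{50}$. Nikol'skii's inequality for degree at most $N$ reads $\|S\|_\infty\le CN^{1/100}\|S\|_{L^{100}(\mu)}$ [5, Chapter 4]. Hence $\mathbb E\|S\|_\infty^2\le CN^{1.02}$.

Choose in each block the lag that attains the maximum in (22). For the resulting $W$, Parseval's identity gives $\|W\eta\|^2\le\|S\|_\infty^2/J$, so
$$\mathbb E\|\eta-W\eta\|^2\le N-c\sqrt{N\log N}+CN^{0.47}\le N(1-c\Delta).$$
Also $A^2\|p-Wp\|^2\le CAN^{-1.1}$. Since $\gamma=Ap+N^{1/4}\eta$, Minkowski's inequality gives $\mathbb ED(\gamma)\le A(1-c\Delta)$. By homogeneity and independence,
$$\mathbb ED(f)=\frac{\mathbb ED(\gamma)}{A(A+1)}\le\frac{1-c\Delta}A .$$

Apply (3) to the kernels $K=(1-h)I+hW$, for which $\|Kf\|\ge(1-h)\|f\|$. We get
$$G^*\ge g(f):=\frac{2h-h^2-h^2/J-2h\|f\|^2}n-h^2D(f).$$
As $\mathbb E\|f\|^2\le3/N$ and $1/J=o(\Delta)$, it follows that $\mathbb Eg(f)\ge(h/n)(1+c\Delta)$. Since $g\le2h/n$, (20) gives
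$$\mathbb E[\chi^2G^*]\ge(h/n)(1+c\Delta).$$
Together with (21), this shows that $\mathbb E[\chi^2\{G(\tilde f)-(1-c\Delta)G^*\}]<0$ for a smaller $c$. Some $f$ with $\chi(f)>0$ therefore has the required property. $\square$

For $\rho^{-2}\le n<\rho^{-7}$, the two theorems leave a gap of a factor $\sqrt{\log(1/\rho)}$. We do not claim that the exponent $11/10$ in Theorem 3.2(c) is optimal, and the constants have not been optimized for numerical use.

## 4. Illustration

Choosing the kernel can matter much more than choosing its bandwidth. Consider counts heaped on even values, with $f(2x)=p(x)$ and $f(2x+1)=0$, where $p$ is given by (19). Let $N$ be large and $n\ge N^5$. Then $\|f\|_\infty\le2/N$ and $\|f\|^2=3/(2N)$.

Let $K$ be nonincreasing away from the origin on each side, as is every generalized triangular kernel, and put $h=1-K(0)$. Odd integers carry at least $h/2$ of its mass. Restriction to the even integers therefore gives $\|K*f-f\|\ge h\|f\|/2$. By (3), whatever the arms and the bandwidths,
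$$G(K*f_n)\le\frac{2h}n-\frac{h^2\|f\|^2}4\le\frac{8N}{3n^2}.$$

In contrast, (3) applied to $(1-h)I+hT_2$ with $h=cN^5/n$ gives $G^*\ge cN^5/n^2$. By Theorem 3.2(a),
$$G(\hat f)\ge cN^5/n^2 .$$
Without being told about the heaping, $\hat f$ thus gains at least $cN^4$ times as much as the best triangular kernel chosen with knowledge of $f$.
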